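\documentclass{article}
\usepackage{times,amsmath,amssymb,fullpage}

\title{Cluster Boundaries in Mode Clustering Can Be Fractal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}{{\bf Proof.}}{$\Box$\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\vol}{{\rm vol}}

\begin{document}
\maketitle

\begin{abstract}
We determine how much probability can lie within distance $\delta$ of the cluster boundaries of a Morse density, away from its tails. One expects $O(\delta)$, and this has been assumed in the analysis of mode clustering. We show that it fails in three or more dimensions, where the boundaries can have box dimension arbitrarily close to the ambient dimension. For densities with $r+1$ derivatives, the worst-case exponent of $\delta$ is exactly $r/(r+W)$, where $W$ is an explicit function of the Hessian eigenvalues at the saddle points. For infinitely smooth densities the probability is at most $\delta^{1-o(1)}$, and the $o(1)$ term can vanish arbitrarily slowly. No transversality condition is needed.
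\end{abstract}

\section{Introduction}

Mode clustering assigns a point to the mode that it reaches by gradient ascent on the density. The points that are hard to assign are those near a cluster boundary. To control them, Azizyan, Singh and Wasserman (2014, Assumption (A5)) require the $\delta$-neighborhood of the boundaries to have probability $O(\delta^\beta)$ for some $\beta\geq1$. This $\beta$ is the exponent in their risk bound. They remark that $\beta=1$ holds whenever the density is bounded and the boundaries are not space-filling.

But the boundaries are determined by the density, which is already assumed to be a smooth Morse function. So we may ask: {\em which boundary exponent does a smooth Morse density have automatically?} There are good reasons to guess $\beta=1$. The boundaries are finite unions of smooth manifolds of lower dimension, and a gradient flow has none of the chaos that usually produces fractal basins. The guess is correct in the plane. In higher dimensions the answer depends on the smoothness and on the saddle points, and it can be arbitrarily close to zero.

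{\em Contributions.}
We prove a lower bound on the boundary exponent of every Morse density with at least three derivatives. It uses only the number of derivatives and the heights and Hessians of the critical points. We construct densities with two modes which show that the bound is sharp in every dimension $d\geq3$. We also settle the infinitely smooth case: every $\beta<1$ is automatic, but $\beta=1$ is not.

{\em Related Work.}
Chac\'on (2015) gives the Morse theoretic definition of the clusters. Azizyan, Chen, Singh and Wasserman (2015) bound the risk under low noise conditions, or after excluding points near the boundary. Chen, Genovese and Wasserman (2017) prove stability of the boundaries under transversality and an eigenvalue condition. Arias-Castro and Qiao (2026) give confidence bands for individual flow lines. We know of no earlier bound on the boundary exponent of a general Morse density.

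In geometry, Harvey and Lawson (2001) show that stable manifolds have finite volume under Smale's transversality condition and a condition on the metric near the critical points; see also Nicolaescu (2010) for o-minimal flows. Abbondandolo and Majer (2020) show that, without transversality, an unstable manifold in dimension three need not be a cell. In physics, the analogue of $\beta$ is the uncertainty exponent of Grebogi et al.\ (1983). Chen, Nishikawa and Motter (2017) find fractal basin boundaries without sustained chaos in damped mechanical systems. Their examples use potentials that are not twice differentiable at an equilibrium.

Our proofs borrow from smooth dynamics. We use the reparametrization method of Yomdin (1987) and Gromov (1987). Its refinement for curves, with exponent $1/(r-1)$, follows an idea of Burguet (2012). Our count of grid cubes is modeled on Vitushkin's variations (Yomdin and Comte 2004). Letting a saddle magnify small, fast oscillations is a device of Misiurewicz (1973) and Yomdin (1987).

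{\em Notation:}
The Euclidean and operator norms are written $\|\cdot\|$, closed balls $B(x,\delta)$, and Lebesgue measure $\vol$. For a $C^r$ map $g$, put $|g|_r=\max_{1\leq k\leq r}\sup\|D^kg\|$. We write $A(T)\lessapprox e^{\gamma T}$ if $A(T)=O(e^{(\gamma+\epsilon)T})$ as $T\to\infty$ for every $\epsilon>0$. The positive constants $c,C$ may change from line to line.

\section{Mode Clustering}

Let $P$ be a distribution on $\R^d$ with density $p$ and Hessian $H$. If features have been screened, $d$ is the number retained. Under the assumptions of Section \ref{sec::assumptions}, every solution of $x'=\nabla p(x)$ in $\{p>0\}$ converges to a critical point. The cluster ${\cal C}_j$ is the open set of points that converge to the $j^{\rm th}$ mode. Let $Z$ be the set of critical points in $\{p>0\}$ that are not modes, and put
$$
\Gamma=\{p>0\}\setminus\bigcup_j{\cal C}_j,\qquad
\Omega_\delta=\bigcup_{x\in\Gamma}B(x,\delta).
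$$
The set $\Gamma$ is the union of the stable manifolds of the points of $Z$. It therefore has Hausdorff dimension at most $d-1$, and it is the part of $\bigcup_j\partial{\cal C}_j$ that lies in $\{p>0\}$. The {\em boundary exponent} is
$$
\beta(p)=\sup\Bigl\{\beta:\ P(\Omega_\delta\cap\{p\geq\lambda\})=O(\delta^\beta)\ \mbox{as $\delta\to0$, for every $\lambda>0$}\Bigr\}.
$$
When $\Gamma$ is nonempty, $d-\beta(p)$ is the supremum of the upper box dimensions of its compact subsets.

For $z\in Z$, let ${\rm tr}_+(z)$ be the sum of the positive eigenvalues of $H(z)$ and let ${\rm tr}_-(z)$ be the sum of the absolute values of the negative ones. A {\em chain} is a sequence $z_1,\ldots,z_l\in Z$ with $p(z_1)<\cdots<p(z_l)$. Define
\begin{equation}
\rho(z)=\frac{{\rm tr}_-(z)}{{\rm tr}_+(z)},\qquad
W=W(p)=\max_{\rm chains}\ \sum_{i=1}^{l-1}\rho(z_1)\cdots\rho(z_i),
\end{equation}
with $W=0$ if there is no chain of length two.

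\section{The Construction}
\label{sec::construction}

Our examples start from a function on $\R^3$ whose two clusters are separated by a plane. Some flow lines are pressed very close to this plane by a saddle. We add small perturbations, called gates, that push a fixed fraction of them across it.

\subsection{The Base Function}

Write points of $\R^3$ as $(x,y)$ with $x\in\R^2$. Fix $\mu_1,\mu_2,\nu>0$ and $0<\epsilon_0<\nu/2$, and let $Q(x)=(\mu_1x_1^2+\mu_2x_2^2)/2$. Take a smooth $q:\R^2\to\R$ that tends to $-\infty$ at infinity and has exactly three critical points. These are a minimum at $0$, near which $q=Q$; a saddle $x_S$ with Hessian eigenvalues $1$ and $-\epsilon_0$; and a nondegenerate maximum $x_M$. We require $0<q(x_S)<q(x_M)$. To get $q$, start with $-(\|x\|^2-1)^2+x_1/10$, translate it and add a constant. Then compose it with diffeomorphisms, supported near the minimum and the saddle, that extend suitably scaled Morse charts.

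Let $b$ be smooth, bounded and nondecreasing, and equal to $-\nu/2$, $-\epsilon_0$ and $1$ near $0$, $q(x_S)$ and $q(x_M)$ respectively. Put
$$
f_0(x,y)=q(x)+b(q(x))\,y^2-y^4 .
$$
Since $\nabla_xf_0=(1+b'(q)y^2)\nabla q$, there are five critical points, all nondegenerate. The modes are $(x_M,\pm2^{-1/2})$. The others, in order of height, are $(0,0)$, $(x_S,0)$ and $(x_M,0)$. The first has Hessian eigenvalues $\mu_1,\mu_2,-\nu$ and the second has $1,-\epsilon_0,-2\epsilon_0$.

Fix $s>0$ so small that $f_0=Q(x)-\nu y^2/2-y^4$ on a neighborhood of $\{Q\leq4s\}$. In this region the gradient flow of $f_0$ conserves
$$
\theta(x)=x_1x_2^{-\mu_1/\mu_2}\qquad(x_2>0).
$$

\subsection{Gates}

Fix smooth functions $\chi,\zeta:\R\to[0,1]$. The function $\chi$ is supported in $(s,2s)$ and is not identically zero. The function $\zeta$ is supported in $(-1/4,1/4)$ and equals $1$ on $[-1/8,1/8]$. A {\em gate} is an interval $I\subset[0,1]$, with midpoint $\theta_I$ and length $\ell$, together with a strength $A>0$. It defines the perturbation
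$$
k_I(x,y)=-A\,y\,\zeta(y/\ell)\,\chi(Q(x))\,\zeta\Bigl(\frac{\theta(x)-\theta_I}{\ell}\Bigr),
$$
extended by zero to $x_2\leq0$. This is supported in the compact set
$$
G=\{s\leq Q\leq2s,\ x_2>0,\ 0\leq\theta\leq1,\ |y|\leq1/4\},
$$
and
\begin{equation}\label{eq::norm}
\|k_I\|_{C^m}\leq C_mA\,\ell^{1-m}\qquad(m\geq1).
\end{equation}
Gates with disjoint interiors give perturbations with disjoint supports. The {\em core} of the gate is $\{|\theta-\theta_I|<\ell/8\}$ and its {\em rim} is $\{\ell/4<|\theta-\theta_I|<\ell/2\}$.

Finally, we turn a perturbed function $f$ into a density on $\R^d$, $d\geq3$, by setting
\begin{equation}\label{eq::density}
p(x,y,\bar x)=\Phi\bigl(f(x,y)-\epsilon_0\|\bar x\|^2\bigr),\qquad \bar x\in\R^{d-3}.
\end{equation}
Here $\Phi$ is smooth, vanishes below some level, has positive derivative above that level, and is scaled so that $\int p=1$. We take the level so low that $\{p>0\}$ contains all the critical points and the set $\{Q\leq4s,\ |y|\leq3,\ \|\bar x\|\leq2\}$. Composing with $\Phi$ changes neither the flow lines nor the ratios $\rho$. Thus, within $\{p>0\}$, the clusters of $p$ are the products of the basins of $f$ with $\R^{d-3}$.

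\section{Theory}

\subsection{Assumptions}
\label{sec::assumptions}

\noindent
{\bf (B1) (Smoothness)} $p\in C^{r+1}(\R^d)$ for an integer $r\geq2$, and $p(x)\to0$ as $\|x\|\to\infty$.

\noindent
{\bf (B2) (Morse)} $p$ has finitely many critical points in $\{p>0\}$, and $H$ is nonsingular at each of them.

\subsection{Discussion of the Assumptions}

With $r=2$ these are the usual conditions for mode clustering. We do not assume that stable and unstable manifolds meet transversally, and in our examples they do not.

The assumptions give no uniform control of the direction of $\nabla p$ as $p$ tends to zero. For this reason $\beta(p)$ is defined on the level sets $\{p\geq\lambda\}$. Our examples make no use of the tails, so they are also counterexamples to the untruncated condition of Azizyan, Singh and Wasserman (2014).

\subsection{Main Result}

\begin{theorem}\label{thm::main}
The following statements hold.
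\begin{enumerate}
\item (All Morse densities.) Under (B1) and (B2),
$$
\beta(p)\geq\frac{r}{r+W(p)}.
$$
In particular, $\beta(p)\geq1$ if $p\in C^\infty$. If $d\leq2$, then $P(\Omega_\delta\cap\{p\geq\lambda\})=O(\delta)$ for every $\lambda>0$.

\item (Sharpness.) Let $d\geq3$, $r\geq2$, $w>0$ and $\beta>r/(r+w)$. There are a compactly supported density $p$ and constants $c,\lambda>0$ with the following properties. The density satisfies (B1) and (B2), has exactly two modes, and has $W(p)\leq w$. For all small $\delta$,
$$
P\Bigl(\bigl\{x\in\Omega_\delta:\ p(x)\geq\lambda,\ \ \vol({\cal C}_j\cap B(x,\delta))\geq c\,\delta^d\ \mbox{for}\ j=1,2\bigr\}\Bigr)\geq\delta^\beta .
$$

\item (Sharpness for smooth densities.) Let $d\geq3$ and let $\omega(\delta)\geq0$ tend to $0$ as $\delta\to0$. There are a compactly supported $C^\infty$ density satisfying (B2) and a $\lambda>0$ such that, for all small $\delta$,
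$$
P(\Omega_\delta\cap\{p\geq\lambda\})\geq\delta^{1-\omega(\delta)}.
$$
Moreover, $\Gamma\cap\{p\geq\lambda\}$ has infinite $(d-1)$-dimensional Hausdorff measure.
\end{enumerate}
\end{theorem}

By the first two parts, for $d\geq3$ the infimum of $\beta(p)$ over $C^{r+1}$ Morse densities with $W(p)\leq w$ is $r/(r+w)$. Equivalently, the supremum of the box dimensions of their cluster boundaries is
$$
d-1+\frac{w}{r+w}.
$$
So no finite number of derivatives guarantees any particular positive exponent. The second part also shows that the effect is not caused by filaments of negligible mass, since the two clusters are interleaved in comparable proportions. The first part applies to Gaussian mixtures and Gaussian kernel estimates that satisfy (B2), and shows that their boundaries have box dimension at most $d-1$. By the third part, infinite smoothness alone gives nothing better than $\delta^{1-o(1)}$.

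\section{Proofs}

\subsection{Escape From the Saddles}

Assume (B1) and (B2). Fix $\lambda>0$, which we may take to be smaller than all positive critical values, and let $K=\{p\geq\lambda/2\}$. We first change the speed of the flow. Choose a smooth, compactly supported $a\geq0$ that is positive on $K$ and equals $1/{\rm tr}_+(z)$ near each $z\in Z$. Let $\phi_t$ be the flow of the $C^r$ vector field $v=a\nabla p$. The set $K$ is forward invariant, and the flow lines in $K$ are those of $\nabla p$. At $z\in Z$, the matrix $Dv(z)$ is symmetric, its positive eigenvalues sum to $1$, and its trace is $1-\rho(z)$. At a mode it is negative definite.

Let $U$ be a union of open balls around the modes. We take them so small that $U$ is forward invariant and its closure lies in $\bigcup_j{\cal C}_j$. The points that have not arrived by time $T$ are
$$
S_T=\{x\in K:\ \phi_T(x)\notin U\}.
$$

\begin{lemma}[Escape Rate]\label{lemma::escape}
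We have $\sup_K\|D\phi_T\|\lessapprox e^T$ and $\vol(S_T)\lessapprox e^{-T/(1+W)}$.
\end{lemma}

\begin{proof}
Fix $\epsilon>0$ smaller than the absolute value of every eigenvalue of $Dv$ at the critical points in $K$. Around these points choose disjoint balls $B_z=B(z,\eta)\subset K$ on which $\|Dv-Dv(z)\|\leq\epsilon$. Along a path, $p$ increases at rate $a\|\nabla p\|^2$. So a path in $K$ spends a uniformly bounded time outside any given neighborhood of the critical points. On each $B_z$ we have $\xi^TDv\,\xi\leq(1+\epsilon)\|\xi\|^2$, and Gronwall's inequality gives the first claim.

{\em One saddle.} For $z\in Z$, let $V_z(\tau)$ be the set of points whose paths stay in $B_z$ during $[0,\tau]$. We prove the following form of the volume lemma of Bowen and Ruelle (1975):
\begin{equation}\label{eq::local}
\vol(V_z(\tau))\leq Ce^{-(1-2d\epsilon)\tau}.
\end{equation}
Split vectors as $\xi=(\xi_+,\xi_-)$ according to the signs of the eigenvalues of $Dv(z)$. If $\xi\neq0$ solves $\xi'=(Dv(z)+E(t))\xi$ with $\|E(t)\|\leq\epsilon$, then $\|\xi_+\|^2-\|\xi_-\|^2$ is strictly increasing. This applies to the difference of two paths in $B_z$. Hence $x_+\mapsto\phi_\tau(x)_+$ is injective on each slice $V_z(\tau)\cap\{x_-={\rm const}\}$.

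It also applies to tangent vectors of the slice, whose images therefore satisfy $\|\xi_-\|\leq\|\xi_+\|$. So $J(t)=\partial\phi_t(x)_+/\partial x_+$ solves $J'=(Dv(z)_++\widetilde E(t))J$, where $Dv(z)_+$ is the positive block and $\|\widetilde E\|\leq2\epsilon$. Thus $\det J(\tau)\geq e^{(1-2d\epsilon)\tau}$. The image of the slice lies in a ball of radius $\eta$. A change of variables and Fubini's theorem give (\ref{eq::local}).

{\em Itineraries.} Crossing a shell $\{\eta/2\leq\|x-z\|\leq\eta\}$ raises $p$ by at least some $c_0>0$. Choose balls $B_z'\subset B(z,\eta/2)$, centered at $z$, on which $|p-p(z)|<c_0/2$. Between its first and last visits to $B_z'$, a path stays in $B_z$. If it later visits $B'_{z'}$ with $z'\neq z$, then $p(z')>p(z)$.

A path from $S_T$ avoids $U$ up to time $T$. So there are a chain $z_1,\ldots,z_l$ and successive disjoint intervals $[t_i,t_i+\tau_i]\subset[0,T]$ such that the path is in $B_{z_i}$ during the $i^{\rm th}$ interval and $\sum_i\tau_i\geq T-C$. We may take $t_i$ and $\tau_i$ to be integers, by shrinking the intervals and dropping those that contain no integer. The number of such itineraries is polynomial in $T$.

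Let $E$ be the set of points of $K$ with a given itinerary, and write $\rho_i=\rho(z_i)$. By Liouville's formula, on $E$,
$$
\det D\phi_{t_i}\geq c\exp\Bigl(\sum_{j<i}(1-\rho_j)\tau_j-d\epsilon T\Bigr).
$$
Also $\phi_{t_i}(E)\subset V_{z_i}(\tau_i)$. Using (\ref{eq::local}) with the best $i$, we get
$$
\vol(E)\leq Ce^{-M+3d\epsilon T},\qquad M=\max_i\Bigl\{\tau_i+\sum_{j<i}(1-\rho_j)\tau_j\Bigr\}.
$$
It remains to show that $\sum_i\tau_i\leq(1+W)M$. Put $M_i=M-\sum_{j<i}(1-\rho_j)\tau_j$, so that $0\leq\tau_i\leq M_i$ and $M_{i+1}=M_i-\tau_i+\rho_i\tau_i$. Define $L_l=1$ and $L_i=\max\{L_{i+1},1+\rho_iL_{i+1}\}$. Then $\sum_{j\geq i}\tau_j\leq L_iM_i$ by backward induction, because
$$
\tau_i+L_{i+1}M_{i+1}=\tau_i(1+\rho_iL_{i+1})+(M_i-\tau_i)L_{i+1}\leq L_iM_i .
$$
Unwinding the recursion gives $L_1=1+\rho_{i_1}+\cdots+\rho_{i_1}\cdots\rho_{i_k}$ for some $k\geq0$ and $i_1<\cdots<i_k<l$. Since $z_{i_1},\ldots,z_{i_k},z_l$ is a chain, $L_1\leq1+W$.
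\end{proof}

\subsection{Complexity of the Flow}

Next we bound how much the flow can oscillate. The first lemma treats a single step. Its part (a) is due to Yomdin and Gromov.

\begin{lemma}[Reparametrization]\label{lemma::step}
Let $1\leq j\leq d$, $r\geq2$ and $A\geq2$, and let $g:(0,1)^j\to\R^d$ satisfy $|g|_r\leq A$. There is a constant $C=C(r,d)$ for which the following hold.

(a) The set $\{\|g\|\leq1\}$ is covered by the images of at most $CA^{j/r}$ maps $\psi:(0,1)^j\to(0,1)^j$ of class $C^r$ with $|g\circ\psi|_r\leq1$.

(b) If $j=1$, this set is covered, up to finitely many points, by the images of finitely many affine maps $\psi:(0,1)\to(0,1)$ with $|g\circ\psi|_r\leq1$ and $\sum_\psi|\psi'|^{-1/(r-1)}\leq CA^{1/(r-1)}\log A$.
\end{lemma}

This is proved in the Appendix.

\begin{lemma}[Complexity]\label{lemma::complexity}
(a) Fix $\alpha>0$. For every affine plane $\Pi$ of dimension $j$, the set $K\cap\Pi$ is covered by connected subsets of $\Pi$ whose images under $\phi_T$ have diameter at most $\alpha$. Their number is $\lessapprox e^{jT/r}$, uniformly in $\Pi$.

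(b) $\int_K\|D\phi_T\|^{r/(r-1)}\lessapprox e^{T/(r-1)}$.
\end{lemma}

\begin{proof}
Fix $\epsilon>0$. For a large integer $n$, put $F=\phi_n$ and $\Lambda=e^{(1+\epsilon)n}$. By Lemma \ref{lemma::escape}, $\sup_K\|DF\|<\Lambda$. Choose $\eta$ so small that, for all $y\in K$, the map
$$
F_y(\xi)=\frac{F(y+\eta\xi)-F(y)}{\eta}
$$
has $|F_y|_r\leq\Lambda$ on $B(0,1+\sqrt d)$. Let
$$
B_m(y)=\{x:\ \|F^i(x)-F^i(y)\|\leq\eta\ \mbox{for}\ 0\leq i\leq m\}.
$$
A continuous self-map of a compact metric space has the same topological entropy as its restriction to the nonwandering set (Walters 1982, Corollary 8.6.1). For $F:K\to K$ that set is finite, because $p$ strictly increases along nonconstant paths. So the entropy is zero, and $K$ is covered by $O(e^{\epsilon m})$ sets $B_m(y)$ with $y\in K$. Also, $K\cap\Pi$ is covered by a bounded number of $j$-dimensional open cubes of side $\eta$. Fix one $y$ and one cube, with affine parametrization $\sigma:(0,1)^j\to\Pi$. Put $g_i=(F^i\circ\sigma-F^i(y))/\eta$.

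We claim that $\sigma^{-1}(B_i(y))$ is covered by the images of at most $(C_0\Lambda^{j/r})^i$ maps $\psi$ with $|g_i\circ\psi|_r\leq1$, where $C_0=C_0(r,d)$. For $i=0$ use the identity. Given the maps for $i$, discard those whose images miss $\sigma^{-1}(B_i(y))$. The rest satisfy $\|g_i\circ\psi\|\leq1+\sqrt d$. By the chain rule, $g_{i+1}\circ\psi=F_{F^i(y)}\circ g_i\circ\psi$ then has $|g_{i+1}\circ\psi|_r\leq C(r,d)\Lambda$. Apply Lemma \ref{lemma::step}(a) to it, and compose $\psi$ with the resulting maps. This proves the claim.

Write $T=mn+t$ with $0\leq t<n$. The maps $\phi_T\circ\sigma\circ\psi$ obtained at step $m$ have Lipschitz constants bounded independently of $T$. Cutting their domains into a bounded number of subcubes gives images of diameter at most $\alpha$. If $n$ is so large that $C_0\leq e^{\epsilon n}$, the total count is $O(e^{(j/r+(d+2)\epsilon)T})$. This proves (a).

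For (b), let $\Pi$ be a line with unit direction $e$, and run the same induction with Lemma \ref{lemma::step}(b). Slopes multiply under composition, so the affine maps at step $m$ satisfy
$$
\sum_\psi|\psi'|^{-1/(r-1)}\leq\bigl(C_0\Lambda^{1/(r-1)}\log\Lambda\bigr)^m .
$$
The image of $\sigma\circ\psi$ is a segment of length $\eta|\psi'|$ on which $\|DF^me\|\leq1/|\psi'|$. The integral of $\|DF^me\|^{r/(r-1)}$ over it is thus at most $\eta|\psi'|^{-1/(r-1)}$. Take $n$ so large that $C_0\log\Lambda\leq e^{\epsilon n}$. Summing over $\psi$, $y$ and the cubes gives
$$
\int_{K\cap\Pi}\|D\phi_T\,e\|^{r/(r-1)}=O\bigl(e^{(1/(r-1)+3\epsilon)T}\bigr).
$$
Now integrate over parallel lines and sum over the coordinate directions.
\end{proof}

\subsection{The Effect of a Gate}

We return to the setting of Section \ref{sec::construction}.

\begin{lemma}[Gates]\label{lemma::gate}
There is $c_*>0$ with the following property. Let $f_1$ be smooth, tend to $-\infty$ at infinity, and equal $f_0$ on $\{y\leq1\}$. Let $f=f_1+\sum_Ik_I$, where the gates have disjoint interiors, each satisfies $A\leq c_*\ell$, and the sum converges in $C^2$. Then $f$ and $f_1$ have the same critical points and agree near them.

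Suppose that a flow line of $f$ passes through a point with $Q=s$, $x_2>0$, $\theta\in I$ and $0<y\leq c_*A$, where $A$ is the strength of $I$. If $\theta$ is in the rim of $I$, then $y>0$ from then on. If $\theta$ is in the core, then $y<0$ eventually. No basin of a mode contains flow lines of both kinds.
\end{lemma}

\begin{proof}
Below, $C$ does not depend on $c_*$, which we take small. By (\ref{eq::norm}), $\|f-f_1\|_{C^1}\leq Cc_*$. This is less than $\min_G\|\nabla f_0\|$, and $f=f_1$ off $G$. The first statement follows.

In the rim case, follow the flow line of $f_0$ until $Q=2s$. It has constant $\theta$, so all the perturbations vanish near it, and it is also a flow line of $f$. Along it, $y$ is positive and decreasing.

In the core case, as long as $\theta$ is in the core, $|y|<\ell/8$ and $Q\leq2s$, the flow is
$$
x'=\bigl(1-Ay\chi'(Q)\bigr)\nabla Q,\qquad y'=-(\nu+4y^2)y-A\chi(Q).
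$$
The scalar factor in the first equation lies in $[1/2,2]$. So $\theta$ is constant, and $Q$ increases at a rate between two positive constants. Hence $|y|\leq CA<\ell/8$, the equations remain valid until $Q=2s$, and $\int\chi(Q)\,dt\geq1/C$. By variation of constants, $y\leq c_*A-A/C<0$ at that time.

In both cases the flow line continues to $Q=4s$, with $y$ of constant sign and $|y|\leq Cc_*$. There $f>3s$, whereas $f<3s$ on $G$. So it never returns to $G$. Off $G$, $\partial f/\partial y$ vanishes on the plane $y=0$, and so $y$ cannot change sign again. The last statement holds because no mode lies on this plane.
\end{proof}

\subsection{Proof of Main Theorem}

{\bf Part 1.}
Let $\gamma=1/(1+W)$ and define $T$ by
$$
\delta=e^{-\gamma T(1+W/r)},\qquad\mbox{so that}\qquad e^{-\gamma T}=\delta^{r/(r+W)}.
$$
Take a smooth $u_0:\R^d\to[0,1]$ that vanishes on $U$ and equals $1$ outside a compact subset of $\bigcup_j{\cal C}_j$. Put $u=u_0\circ\phi_T$. Then $u=1$ on $\Gamma$, while $u$ and $\nabla u$ vanish on $K\setminus S_T$.

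Lay down a cubic grid of mesh $\delta$ with a uniformly random shift. Call a vertex in $K$ {\em active} if $u\geq1/(d+1)$ there. Call a closed face $F\subset K$ of dimension $1\leq j\leq d$ {\em active} if
$$
\max_Fu\geq\max_{\partial F}u+\frac1{d+1},
$$
where $\partial F$ is the relative boundary. Every cube in $K$ that meets $\Gamma$ has an active face or vertex. Otherwise, by induction on $j$, we would have $u<(j+1)/(d+1)$ on its $j$-dimensional faces, and hence $u<1$ on the whole cube. For small $\delta$, the set $\Omega_\delta\cap\{p\geq\lambda\}$ is covered by such cubes and their neighbors. Writing $n_j$ for the number of active faces of dimension $j$, we obtain
$$
P(\Omega_\delta\cap\{p\geq\lambda\})\leq C\sum_{j=0}^d\delta^d\,\mathbb{E}[n_j].
$$

Active vertices lie in $S_T$. So $\delta^d\,\mathbb{E}[n_0]\leq\vol(S_T)\lessapprox e^{-\gamma T}$.

The integral of $\|\nabla u\|$ along an active edge is at least $1/(d+1)$. Averaging over the shift, and using H\"older's inequality with Lemmas \ref{lemma::escape} and \ref{lemma::complexity}(b),
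$$
\delta^d\,\mathbb{E}[n_1]\leq C\delta\int_{S_T}\|D\phi_T\|
\leq C\delta\,\vol(S_T)^{1/r}\Bigl(\int_K\|D\phi_T\|^{\frac{r}{r-1}}\Bigr)^{\frac{r-1}{r}}
\lessapprox\delta e^{(1-\gamma)T/r}=e^{-\gamma T}.
$$

Now let $j\geq2$. Choose $\alpha$ so that $u_0$ varies by less than $1/(d+1)$ on sets of diameter $\alpha$. Apply Lemma \ref{lemma::complexity}(a) to each of the $O(\delta^{j-d})$ grid planes of dimension $j$ that meet $K$. If $F$ is active, a covering set that contains a maximizer of $u$ on $F$ cannot meet $\partial F$. Being connected, it lies in the relative interior of $F$. So distinct active faces in a plane use distinct covering sets, and
$$
\delta^dn_j\lessapprox\bigl(\delta e^{T/r}\bigr)^j=e^{-j(1-1/r)\gamma T}\leq e^{-\gamma T},
$$
since $j,r\geq2$. Together these bounds give $\beta(p)\geq r/(r+W)$. If $p\in C^\infty$, let $r\to\infty$.

If $d=1$, then $\Gamma$ is finite. If $d=2$, it consists of $Z$ and two flow lines for each saddle. Followed backward, each of these leaves $K$ or converges to a critical point. Convergence to a nondegenerate critical point is exponentially fast, so each has finite length in $K$. The $\delta$-neighborhood of $\Gamma\cap K$ therefore has area $O(\delta)$.

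\medskip
\noindent
{\bf Part 2.}
Choose $0<\nu<w$ and $\mu_1\geq\mu_2>0$ with $\mu_1+\mu_2=1$ and $r/(r\mu_1+\nu)<\beta$. Take $f_1=f_0$. For each $j\geq j_0$, with $j_0$ large, divide
$$
I_j=[1/(j+1),1/j]
$$
into $2^j$ gates of length $\ell_j=2^{-j}|I_j|$ and strength $A_j=\ell_j^r/j^2$. By (\ref{eq::norm}) and disjointness, the gates in $I_j$ together have $C^{r+1}$ norm $O(j^{-2})$. So $f\in C^{r+1}$ and Lemma \ref{lemma::gate} applies. The density (\ref{eq::density}) has two modes and three other critical points. The lower two of these have ratios $\rho_1=\nu+2(d-3)\epsilon_0$ and $\rho_2=(2d-3)\epsilon_0$. Hence $W=\max\{\rho_1+\rho_1\rho_2,\ \rho_2\}\leq w$ if $\epsilon_0$ is small.

Let $\kappa=\mu_1/\mu_2\geq1$ and $R_j=c_1A_j^{\mu_2/\nu}$, and put
$$
E_j=\{R_j\leq x_2\leq2R_j,\ \theta\in I_j,\ 0<y\leq1,\ \|\bar x\|\leq2\}.
$$
Until it reaches $Q=s$, a flow line of $f$ from $E_j$ has constant $\theta$ and satisfies $x_2'=\mu_2x_2$ and $y'\leq-\nu y$. On arrival $x_2\geq c_2>0$. So $0<y\leq(2R_j/c_2)^{\nu/\mu_2}\leq c_*A_j$ there, if $c_1$ is small. By Lemma \ref{lemma::gate}, and up to the null set $\Gamma$, the points of $E_j$ with $\theta$ in a rim belong to one cluster. Those with $\theta$ in a core belong to the other.

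Put $\delta_j=8\ell_j(2R_j)^\kappa$. This sequence decreases to zero and $\delta_{j-1}/\delta_j$ is bounded. Given a small $\delta$, choose $j$ with $\delta_j\leq\delta<\delta_{j-1}$. Let $E_j'$ be the part of $E_j$ where $\|\bar x\|\leq1$ and each of $x_2,\theta,y$ lies in the middle third of its range. On $E_j$ we have $\|\nabla\theta\|\leq CR_j^{-\kappa}$. Also $\delta\leq C\ell_jR_j^\kappa$ and $\ell_j=o(|I_j|)$. So a ball of radius $\delta$ centered in $E_j'$ lies in $E_j$.

Consider the chords of this ball that are parallel to the $x_1$ axis and meet the concentric ball of radius $\delta/2$. Each has length at least $\delta$. Along it $\theta$ is affine, and a gate corresponds to a segment of length at most $\delta/8$. Thus cores and rims each fill at least $1/8$ of the chord. It follows that each cluster fills a volume at least $c\delta^d$ of the ball. In particular, the ball meets $\Gamma$.

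Finally, $p$ is bounded away from zero on the sets $E_j$, so $P(E_j')\asymp j^{-2}R_j^{1+\kappa}$. Since $\log R_j\sim(r\mu_2/\nu)\log\ell_j$,
\begin{equation}\label{eq::exponent}
\frac{\log P(E_j')}{\log\delta}\longrightarrow\frac{r/\nu}{1+r\mu_1/\nu}=\frac{r}{r\mu_1+\nu}<\beta .
\end{equation}

\medskip
\noindent
{\bf Part 3.}
Take $\mu_1=1$, $\mu_2=2$, $\nu=1$ and $\epsilon_0=1/4$. We insert an earlier saddle, with a resonance that makes $\theta$ drift slowly. In a thin tube around the segment $\{0\}\times[0,2]$, let
$$
f_1(x,y)=h(y)+\alpha(y)Q(x)+\sigma(y)x_1^2x_2 .
$$
Here $h,\alpha,\sigma$ are smooth, $h'<0$ on $(0,2)$, $|\alpha|\leq1$, $0\leq\sigma\leq1$, and
$$
(h,\alpha,\sigma)=
\begin{cases}
(-y^2/2-y^4,\ 1,\ 0)&\mbox{for}\ y\leq5/4,\\
(h(2)+(y-2)^2/2,\ -1,\ 1)&\mbox{for}\ y\geq7/4.
\end{cases}
$$
If the tube is thin enough, $\partial f_1/\partial y\leq-c$ in it for $5/4\leq y\leq7/4$. Its only critical point with $y>0$ is then the nondegenerate saddle $(0,2)$. Extend $f_1$ smoothly so that it equals $f_0$ on $\{y\leq1\}$ and outside a compact set. Its degenerate critical points form a compact set disjoint from $\{y\leq1\}$ and from the closed tube. Adding a small generic linear function times a cutoff makes $f_1$ a Morse function without changing it on these two sets. Choose $s$ so small that $\{Q\leq4s\}\times[0,2]$ lies in the tube.

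In the tube, the flow preserves $\{x_1>0,x_2>0\}$. With $\Theta=x_2/x_1^2=\theta^{-2}$, it satisfies
\begin{equation}\label{eq::drift}
x_1'=(\alpha+2\sigma x_2)x_1,\qquad x_2'=2\alpha x_2+\sigma x_1^2,\qquad\Theta'=\sigma(1-4x_2\Theta).
\end{equation}
Fix a small closed square $X$ in the open positive quadrant, close to the origin. Start the flow at $(x,2-\xi)$ with $x\in X$, $\xi=e^{-\tau}/4$ and $\tau$ large. It takes time $\tau$ to reach $y=7/4$, and meanwhile $\|x\|$ decays at exponential rate at least $1/2$. It then takes a bounded time to reach $y=5/4$. Up to this point $\int x_2\,dt\leq C$ and $\int\sigma\,dt=\tau+O(1)$, so the last equation in (\ref{eq::drift}) gives $\Theta\asymp\tau$. After this point $\Theta$ is constant, $\|x\|$ grows at rate at most $2$, and $y$ decays at rate at least $1$. Hence the values $\theta^*,y^*$ on first reaching $Q=s$ satisfy
\begin{equation}\label{eq::arrival}
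\theta^*\asymp\tau^{-1/2},\qquad0<y^*\leq Ce^{-\tau/4},\qquad|\partial\theta^*/\partial\xi|\leq e^{C\tau}.
\end{equation}
For the last bound, note that $\theta$ already equals $\theta^*$ at time $\tau+C$. At that time $x_2\geq ce^{-2\tau}$, and the derivative of the flow is at most $e^{C\tau}$ by Gronwall's inequality. The bounds (\ref{eq::arrival}) are uniform in $x\in X$. They are not affected by gates, which are supported in $\{Q>s\}$.

By continuity, for all large $j$ and each $x\in X$ there is an interval of values of $\xi$ that $\theta^*$ maps onto $I_j$. On this interval $\tau\asymp j^2$. So there are constants $c_3,C_3$ such that, on it, $y^*\leq e^{-2c_3j^2}$ and $\theta^*$ is $e^{C_3j^2}$-Lipschitz. Put
$$
\delta_j=e^{-(C_3+1)j^2},\qquad
N_j=\Bigl\lceil j\sup_{\delta_{j+1}\leq\delta\leq\delta_j}\delta^{-\omega(\delta)}\Bigr\rceil=e^{o(j^2)}.
$$
For $j\geq j_0$, divide $I_j$ into $N_j$ equal gates of strength $A_j=e^{-c_3j^2}$. Their length is $\ell_j=e^{-o(j^2)}$, so $\sum_jA_j\ell_j^{1-m}<\infty$ for every $m$. By (\ref{eq::norm}), $f\in C^\infty$. For large $j_0$ we also have $A_j\leq c_*\ell_j$ and $y^*\leq c_*A_j$, so Lemma \ref{lemma::gate} applies.

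Fix $x\in X$ and $\|\bar x\|\leq1$. For each gate $I\subset I_j$, take a subinterval of values of $\xi$ that $\theta^*$ maps onto $[\theta_I,\theta_I+3\ell_j/8]$. The corresponding segment contains starting points of both kinds in Lemma \ref{lemma::gate}. Since it is connected and the clusters are open, it meets $\Gamma$. We get $N_j$ points of $\Gamma$ on one line, whose values of $\theta^*$ are at least $\ell_j/2$ apart. The points themselves are at least $\ell_je^{-C_3j^2}/2>2\delta_j$ apart.

So for $\delta_{j+1}\leq\delta\leq\delta_j$, this line meets $\Omega_\delta\cap\{|y|\leq3\}$ in length at least $2\delta N_j$. Integrating over $x$ and $\bar x$ gives, for a suitable $\lambda$ and all large $j$,
$$
P(\Omega_\delta\cap\{p\geq\lambda\})\geq c\,\delta N_j\geq cj\,\delta^{1-\omega(\delta)}\geq\delta^{1-\omega(\delta)}.
$$
These parallel lines form a family of positive measure, and each meets $\Gamma\cap\{p\geq\lambda\}$ infinitely often. Hence that set has infinite $(d-1)$-dimensional measure. $\Box$

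\section{Example}

Consider the density from Part 2 with $d=3$, three derivatives ($r=2$), $\mu_1=\mu_2=1/2$ and small $\epsilon_0$. By Part 1 and (\ref{eq::exponent}),
$$
\frac{2}{2+\nu}-O(\epsilon_0)\leq\beta(p)\leq\frac{2}{1+\nu}.
$$
With $\nu=3$, the lowest saddle has eigenvalues proportional to $(1,1,-6)$, and the boundary already has box dimension at least $2.5$. With $\nu=199$, the dimension lies between $2.99$ and $2.9901$. By taking $j_0$ large, we can make $p$ as close as we like in $C^3$ to a density whose two clusters are separated by a plane.

This limits what can be done with imprecise data. Suppose that $X\sim P$ is recorded as $X+\delta V$, where $V$ is independent of $X$ and uniform on the unit ball. Given a recorded value in $E_j'$, each cluster has conditional probability bounded away from zero. So for $\nu=199$, every rule assigns $X$ to the wrong mode with probability at least $\delta^{0.01+o(1)}$, even if $p$ is known. For the unperturbed density, the sign of the recorded value of $y$ errs with probability $O(\delta)$.

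\section{Conclusion}

Away from the tails, a cluster boundary condition holds automatically for every Morse density with $r+1\geq3$ derivatives. The exponent that can be guaranteed is $1$ in the plane and $r/(r+W)$ in higher dimensions. Several questions remain.
\begin{enumerate}
\item We do not know whether the probability is always $O(\delta)$ for real analytic Morse densities, such as Gaussian mixtures. The example in Part 3 uses functions that are not analytic.
\item Our examples violate transversality, so they are not generic. It would be useful to know the range of scales over which nearby transversal densities behave in the same way.
\item Removing the restriction to $\{p\geq\lambda\}$ in Part 1 calls for conditions on the flow in the tails.
\end{enumerate}

\subsubsection*{References}

{\small
[1] Abbondandolo, A. and Majer, P. (2020). Stable foliations and CW-structure induced by a Morse-Smale gradient-like flow. arXiv:2003.07134.

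[2] Arias-Castro, E. and Qiao, W. (2026). Confidence bands for the gradient lines of a density function. arXiv:2606.14087.

[3] Azizyan, M., Chen, Y.-C., Singh, A. and Wasserman, L. (2015). Risk bounds for mode clustering. arXiv:1505.00482.

[4] Azizyan, M., Singh, A. and Wasserman, L. (2014). Feature selection for high-dimensional clustering. arXiv:1406.2240.

[5] Binyamini, G. and Novikov, D. (2021). The Yomdin-Gromov algebraic lemma revisited. {\em Arnold Mathematical Journal}, 7, 419-430.

[6] Bowen, R. and Ruelle, D. (1975). The ergodic theory of Axiom A flows. {\em Inventiones Mathematicae}, 29, 181-202.

[7] Burguet, D. (2012). Symbolic extensions in intermediate smoothness on surfaces. {\em Annales Scientifiques de l'\'Ecole Normale Sup\'erieure}, 45, 337-362.

[8] Chac\'on, J. E. (2015). A population background for nonparametric density-based clustering. {\em Statistical Science}, 30, 518-532.

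[9] Chen, X., Nishikawa, T. and Motter, A. E. (2017). Slim fractals: the geometry of doubly transient chaos. {\em Physical Review X}, 7, 021040.

[10] Chen, Y.-C., Genovese, C. R. and Wasserman, L. (2017). Statistical inference using the Morse-Smale complex. {\em Electronic Journal of Statistics}, 11, 1390-1433.

[11] Grebogi, C., McDonald, S. W., Ott, E. and Yorke, J. A. (1983). Final state sensitivity: an obstruction to predictability. {\em Physics Letters A}, 99, 415-418.

[12] Gromov, M. (1987). Entropy, homology and semialgebraic geometry. {\em Ast\'erisque}, 145-146, 225-240.

[13] Harvey, F. R. and Lawson, H. B. (2001). Finite volume flows and Morse theory. {\em Annals of Mathematics}, 153, 1-25.

[14] Misiurewicz, M. (1973). Diffeomorphism without any measure with maximal entropy. {\em Bulletin de l'Acad\'emie Polonaise des Sciences}, 21, 903-910.

[15] Nicolaescu, L. I. (2010). Tame flows. {\em Memoirs of the American Mathematical Society}, 208, no.\ 980.

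[16] Walters, P. (1982). {\em An Introduction to Ergodic Theory}. Springer.

[17] Yomdin, Y. (1987). Volume growth and entropy. {\em Israel Journal of Mathematics}, 57, 285-300.

[18] Yomdin, Y. and Comte, G. (2004). {\em Tame Geometry with Application in Smooth Analysis}. Lecture Notes in Mathematics 1834, Springer.
}

\begin{center}
{\bf Appendix}
\end{center}

\noindent
{\bf Proof of Lemma \ref{lemma::step}(a).}
We use the Yomdin-Gromov algebraic lemma (Gromov 1987; see Binyamini and Novikov 2021 for a complete proof). It states that a semialgebraic set $Y\subset[-1,1]^N$ of dimension at most $j$ is the union of the images of a bounded number of $C^r$ maps $\Psi:(0,1)^j\to Y$ with $|\Psi|_r\leq1$. The bound depends only on $N$, $r$, and the number and degrees of the polynomials that define $Y$.

Cover $(0,1)^j$ by at most $CA^{j/r}$ open subcubes of side $A^{-1/r}$, and rescale each to $(0,1)^j$. This reduces the problem to finding a bounded number of maps when $\|D^rg\|\leq1$. Let $\widetilde g$ be the Taylor polynomial of $g$ of degree $r-1$ at the center. Then $g-\widetilde g$ and its first $r$ derivatives are bounded by a constant $C_1$. Apply the algebraic lemma to
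$$
Y=\Bigl\{\Bigl(t,\frac{\widetilde g(t)}{1+C_1}\Bigr):\ t\in(0,1)^j,\ \|\widetilde g(t)\|\leq1+C_1\Bigr\},
$$
and let $\psi$ be the $t$-component of each $\Psi$. The images of these maps cover $\{\|g\|\leq1\}$. Both $|\psi|_r$ and $|\widetilde g\circ\psi|_r$ are bounded, so $|g\circ\psi|_r\leq C$ by the chain rule. Covering the domain of each $\psi$ by a bounded number of smaller cubes and rescaling reduces this bound to $1$. $\Box$

\medskip
\noindent
{\bf Proof of Lemma \ref{lemma::step}(b).}
Call an interval $J$ {\em good} if $|J|^k\sup_J\|g^{(k)}\|\leq1$ for $1\leq k\leq r$. Every interval of length at most $1/A$ is good. We use the affine maps onto the maximal good open dyadic intervals that meet $\{\|g\|\leq1\}$. Their lengths $\ell$ exceed $1/(2A)$, and so take $O(\log A)$ values. It suffices to show that at most $C(A\ell)^{1/(r-1)}$ of them have length $\ell$.

Let $c_0<1$ be a small constant. If $A\ell^r\geq c_0$, the number is at most $1/\ell\leq(A\ell/c_0)^{1/(r-1)}$. So suppose that $A\ell^r<c_0$. Then $\ell<1$, and each of our intervals $J$ has a dyadic parent $J^*$ that is not good. The interpolation inequality for intermediate derivatives gives
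$$
1<\max_{1\leq k\leq r}(2\ell)^k\sup_{J^*}\|g^{(k)}\|\leq C\Bigl(\ell\sup_{J^*}\|g'\|+A\ell^r\Bigr).
$$
If $c_0$ is small, there are therefore a point $t_J\in J^*$ and a coordinate $i$ with $|g_i'(t_J)|\geq3c_1/\ell$, where $c_1=c_1(r,d)>0$. A Taylor expansion around a point of $J$ where $\|g\|\leq1$ also gives $\|g(t_J)\|\leq C_2$.

Divide $(0,1)$ into blocks of length at most $(c_1/(A\ell))^{1/(r-1)}$. Since $A\ell>1/2$, we need at most $C(A\ell)^{1/(r-1)}$ blocks. On a block, $g_i'$ is within $c_1/\ell$ of a polynomial $\pi_i$ of degree at most $r-2$. The part of the block where $|\pi_i|\geq2c_1/\ell$ consists of at most $2r$ intervals, and it contains all the points $t_J$ in the block that use coordinate $i$. On each of these intervals $g_i$ is monotone with $|g_i'|\geq c_1/\ell$. So the points in it where $|g_i|\leq C_2$ lie in an interval of length $2C_2\ell/c_1$. The intervals $J$ are disjoint and have length $\ell$, so only a bounded number of them can have $t_J$ there. Hence each block accounts for a bounded number of intervals $J$. $\Box$

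\end{document}
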